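# Minimax Optimal Subdata Selection for Binary Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information-based subdata selection is attractive because an estimator built from $n$ selected responses may keep improving as the full data size $N$ grows. We determine how far this super-efficiency goes in logistic, probit and related models. For any dimension $d$, any configuration of covariate norms and any fixed number of selection stages, we find the minimax error for the direction of the parameter up to constant factors. The lower bound covers all selection rules and all estimators. It is attained in $O(Nd+N\log N)$ time by an algorithm that needs neither the covariate distribution nor the exact link. The length of the parameter is never estimated super-efficiently. For the direction, the best possible reduction of the squared error is of order $1+d^{-1}\log(N/n)$ with normal covariates and $(N/n)^{2/(\nu+1)}$ with $t_\nu$ covariates. When $n/d$ is large, two stages are rate optimal for every configuration of norms if and only if $n$ is at least of order $\sqrt{Nd}$.

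**Keywords:** Generalized linear models, Massive data, Minimax rate, Multistage design, Super-efficiency

## 1 Introduction

In many large datasets the covariates are cheap to read, while the responses are expensive to measure or to process. The analyst then chooses $n$ of the $N$ data points and fits the model to these. Two questions arise. How much can be gained from having many points to choose from? And how often should the choice be revised as responses come in?

For linear regression, Wang et al. (2019) showed that information-based optimal subdata selection (IBOSS) is super-efficient: the variance of the slope estimator can tend to zero with $N$ even when $n$ is fixed. Cheng et al. (2020) and Yu et al. (2023) carried the approach to non-linear models by evaluating the information matrix at a pilot estimate. Pronzato and Wang (2021) and Yang et al. (2026) gave nearly optimal algorithms for a known information matrix. In a non-linear model, however, a large information matrix at the pilot does not guarantee a small estimation error.

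Estimation errors have been studied in several related settings. Chaudhuri et al. (2015) proved that two stages are nearly optimal once the budget is large relative to regularity constants of the problem. Kolossov et al. (2024) analyzed selection of a fixed fraction of the data. Fu and Ning (2026) obtained minimax rates, up to logarithms, for imbalanced classes with conditionally normal covariates, where a large pool restores the usual rate $\sqrt{d/n}$. Without selection, minimax rates under normal covariates were given by Hsu and Mazumdar (2024) and Chen and Mazumdar (2026). Other related work includes batch active learning for classification (Gentile et al., 2022) and multistage estimation of a change point (Lan et al., 2009). To our knowledge, the best attainable super-efficiency in binary regression has not been determined, even for normal covariates in a fixed dimension.

We make three contributions. First, we find the minimax error as a function of $n$, $N$, $d$, the number of stages $K$ and the covariate norms. There are no logarithmic gaps and no tail conditions. For example, with standard normal covariates the minimax squared error for the direction is of order

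$$
\frac{d}{nR^2}+\frac{(d/n)^K}{R}+\Big(\frac dn\Big)^{2K},\qquad R^2=1+\frac{\log(N/n)}{d}. \tag{1}
$$

Second, we give an algorithm that attains the minimax rate at about the computational cost of IBOSS. Third, we determine when $K$ stages are as good as fully sequential selection, and we show that a uniformly sampled pilot is worth at most half a stage.

Section 2 describes the model and Section 3 states the main theorem. Section 4 presents the algorithm. Section 5 derives explicit rates. All proofs are in the Appendix.

## 2 The framework

Let $2\le d\le n\le N$. Let $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$, $i=1,\dots,N$, be independent, with

$$
\mathbb P(y_i=1\mid x_i)=F(x_i^{\mathrm T}\theta),\qquad \theta\in\Theta=\{\theta:1\le\|\theta\|\le2\}.
$$

Write $\theta=\beta u$, where $\beta=\|\theta\|$ is the length and $u$ is the direction. The covariates may have any magnitude, so the choice of $\Theta$ means only that $\beta$ is known within a factor of two. The information matrix of one observation is $w(x^{\mathrm T}\theta)xx^{\mathrm T}$, where $w=f^2/\{F(1-F)\}$ and $f=F'$.

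**Assumption 1** $F$ is a distribution function with a continuous positive density. Both $F$ and $1-F$ are log-concave, and $w(\eta)\le C\exp(-c|\eta|)$ for some $c,C>0$.

The logit, probit and complementary log-log links satisfy this assumption. It implies that $F$ is Lipschitz and that its tails decay at least exponentially.

**Assumption 2** $x_i=s_i\xi_i$, where the *scales* $s_1\ge\dots\ge s_N>0$ are known numbers and the distributions of the $\xi_i$ do not depend on $\theta$. There is $\Lambda\ge1$ such that $\|\xi_i\|^2\le\Lambda d$ and, for all orthogonal unit vectors $v$ and $z$:

(a) $b/\Lambda\le \mathbb P(|v^{\mathrm T}\xi_i|\le b)\le\Lambda b$ for $0<b\le1$;

(b) $\mathrm{var}(z^{\mathrm T}\xi_i)\ge1/\Lambda$ and $E(z^{\mathrm T}\xi_i)^4\le\Lambda$, both unconditionally and conditionally on $v^{\mathrm T}\xi_i=a$, for almost every $|a|\le1/\Lambda$.

Typically one takes $s_i=\|x_i\|/\sqrt d$ and conditions on the norms. Nothing is assumed about the sizes of the scales.

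**Example 1** For spherically symmetric covariates, $\xi_i$ is uniform on the sphere of radius $\sqrt d$. The density of $v^{\mathrm T}\xi_i$ on $[-1,1]$ lies between two positive absolute constants. Given $v^{\mathrm T}\xi_i=a\in[-1,1]$, the variable $z^{\mathrm T}\xi_i$ has variance $(d-a^2)/(d-1)\in[1,2]$ and fourth moment at most 12. Thus $\Lambda$ is an absolute constant. This covers centered elliptical distributions after standardization.

**Example 2** Assumption 2 also holds if, given the norm, the density of $\xi_i$ is within a constant factor of the uniform density. In a fixed dimension this covers multivariate $t$ distributions with unknown location and scatter. Symmetry is not required.

## 3 The minimax criterion

A *$K$-stage rule* sees all covariates and requests the responses in disjoint index sets $S_1,\dots,S_K$, of total size at most $n$. Each $S_j$ may depend on the covariates, on earlier responses and on external randomization. The rule then returns an estimate. Pilot-based methods have $K=2$. A *sequential rule* has no limit on the number of stages.

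Fix $\alpha\in(0,1/2)$. Let $\mathcal R_K$ be the infimum of all $r$ for which some $K$-stage rule satisfies

$$
\sup_{\theta\in\Theta}\mathbb P_\theta(\|\hat u-u\|>r)\le\alpha .
$$

Define $\mathcal R_\infty$ in the same way for sequential rules. Throughout, $c$ and $C$ denote positive constants that depend only on $F$, $\Lambda$, $\alpha$ and, for $K$-stage rules, on $K$. We write $\asymp$ and $\lesssim$ for equality and inequality up to such constants.

For $s>0$, $t\ge0$ and $0<r\le1$, define

$$
h(s,t)=\min\{1,\max(t,1/s)\},\qquad g(s,r)=\min(1,sr)^2h(s,r)=\min(s^2r^2,\,sr^2,\,r).
$$

These functions measure cost and value. If $u$ is known to accuracy $t$, a point of scale $s$ is possibly near the decision boundary with probability of order $h(s,t)$. Its average information for resolving $u$ to accuracy $r$ is of order $g(s,r)$. Larger scales cost less and are worth more, so the budget should be spent on them. Accordingly, for $0\le t\le1$, let

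$$
k(t)=\max\Big\{k\le N:\sum_{i\le k}h(s_i,t)\le n\Big\},\qquad
\varepsilon(t)=\max\Big\{r\in(0,1]:\sum_{i\le k(t)}g(s_i,r)\le d\Big\}. \tag{2}
$$

Put $\varepsilon_K=\varepsilon\{(d/n)^{K-1}\}$ for real $K\ge1$, and $\varepsilon_\infty=\varepsilon(0)$. Since $tk(t)\le n$ and $g(s,r)\le r$, we have $\varepsilon_K\ge\max\{d/N,(d/n)^K\}$.

**Theorem 1** *Under Assumptions 1 and 2, for every integer $K\ge1$,*

$$
c\,\varepsilon_K\le\mathcal R_K\le C\,\varepsilon_K .
$$

*The constants do not depend on $n$, $N$, $d$ or the scales. The upper bound is attained by Algorithm 2 below.*

The next theorem treats unlimited adaptivity and the usual way of drawing a pilot.

**Theorem 2** *Let Assumptions 1 and 2 hold.*

*(i) $\mathcal R_\infty\ge c\max\{\varepsilon_\infty,\,2^{-n/(d-1)}\}$.*

*(ii) If $N^{-1}\sum_i s_i\le\Lambda$, the minimax error over two-stage rules whose first stage is a simple random sample is at least $c\,\varepsilon_{3/2}$.*

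The difficulty in these lower bounds is that a rule may learn some components of $\theta$ very precisely and then search a huge pool for points that exploit this knowledge. We handle this by revealing, at each stage, a noisy copy of the parameter whose noise covariance is proportional to the current posterior covariance. The device is adapted from the stochastic localization of Eldan (2013). The use of log-Sobolev inequalities to bound mutual information follows Aras et al. (2019).

## 4 The proposed method

The method requests responses at points of large scale inside a shrinking band around the estimated boundary. Sampling in such bands is due to Balcan et al. (2007), and our update is of the perceptron type (Dasgupta et al., 2009; Yan and Zhang, 2017). To remove the link function, we take differences between points with nearly equal fitted index, in the spirit of Ahn and Powell (1993).

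The tuning constants $H,M,A>1$ and $\kappa,\mu\in(0,1/2]$ are fixed in Section A.2. Put $\gamma=(1-\mu^2/2)^{1/2}$. We first describe a single update.

**Algorithm 1** The inputs are a vector $v$ of norm zero or one, an accuracy $r\in(0,1]$, and a block of points, some with observed responses. Let $\Pi=I-vv^{\mathrm T}$.

1. Call $i$ *active* if $y_i$ is observed and $|v^{\mathrm T}\xi_i|\le\kappa h(s_i,r)$.
2. Each active $i$ with $rs_i>M$ contributes the term $(y_i-1/2)\Pi\xi_i$.
3. For every other active $i$, find the integer $l\ge0$ such that $rs_i\in(\omega/2,\omega]$, where $\omega=M2^{-l}$. Place $i$ in the cell indexed by $l$ and $\lfloor v^{\mathrm T}x_i/(\kappa\omega)\rfloor$. Pair the points of each cell in index order, leaving at most one out. Each pair contributes the term $r(y_i-y_{i'})\Pi(x_i-x_{i'})$.
4. Let $T$ be the sum of all terms. Return $v+\mu rT/\|T\|$, normalized to length one. If $T=0$, use any unit vector orthogonal to $v$ in place of $T/\|T\|$.

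Next we plan the stages. If $A^K\varepsilon_K>1$, any unit vector has error at most $2A^K\varepsilon_K$, so assume otherwise. Let $\tau=(d/n)^{K-1}$, and let $t_*$ be the largest $t\in[\tau,1]$ with $\sum_{i\le k(\tau)}h(s_i,t)\le2n$. Put $J=1$ if $t_*=1$, and $J=K$ otherwise. Define

$$
t_0=1;\qquad t_j=t_*^{\,j/(K-1)},\quad k_j=\lceil n/t_{j-1}\rceil\quad(1\le j<J);\qquad t_J=\varepsilon_K,\quad k_J=k(\tau). \tag{3}
$$

Stage $j$ screens the $k_j$ points of largest scale and improves the accuracy from order $t_{j-1}$ to order $t_j$.

**Algorithm 2**

1. Let $r_0=1$ and $r_\ell=\gamma^{\ell-1}$ for $1\le\ell\le L$, where $L$ is the last index with $r_L\ge A^Jt_J$. Assign step $\ell$ to the smallest stage $j\ge1$ for which $\rho_\ell=r_\ell/(A^jt_j)\ge1$. Put $\pi_\ell=A^{1/2-j}\rho_\ell^{-1/2}$.
2. Independently give each point the tag $\ell$ with probability $\pi_\ell$, and no tag with the remaining probability. If step $\ell$ is in stage $j$, its block $B_\ell$ consists of the points $i\le k_j$ with tag $\ell$.
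3. Start from $v=0$. For each stage that contains a step:
   - (a) Let $\tilde v$ be the current $v$, and let $\bar r$ be the largest $r_\ell$ in the stage. Request $y_i$ for each $i$ in the blocks of this stage such that $|\tilde v^{\mathrm T}\xi_i|\le Hh(s_i,\bar r)$.
   - (b) For each step $\ell$ of the stage in turn, update $v$ by Algorithm 1 with accuracy $r_\ell$ and block $B_\ell$.
4. Return $\hat u=v$. If the total number of requests would ever exceed $n/2$, stop instead and return any unit vector.

**Remark 1** After the scales are sorted, (2) and (3) can be computed from partial sums. Each point is screened at most once and enters at most one update, and $L=O(\log N)$. The total time is $O(Nd+N\log N)$.

**Remark 2** The link enters only through the tuning constants. The proof of the upper bound uses only the Lipschitz constant of $F$, its quartiles and a lower bound for $f$ on a compact interval. One choice of constants therefore serves the logit, probit and complementary log-log links together. It also allows an unknown bounded intercept, which merely shifts $F$.

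## 5 Rate analysis

We begin with the whole parameter vector. Define $\mathcal R_K^{\theta}$ like $\mathcal R_K$, with the loss $\|\hat\theta-\theta\|$.

**Theorem 3** *Under Assumptions 1 and 2, the minimax error for $\beta$ over sequential rules is at least $cn^{-1/2}$. If at least $n/\Lambda$ of the scales lie in $[1/\Lambda,\Lambda]$, then*

$$
\mathcal R_K^{\theta}\asymp n^{-1/2}+\varepsilon_K .
$$

Hence selection can lower the total squared error from the usual order $d/n$ to order $1/n$ at best.

**Remark 3** Example 3 of Yu et al. (2023) states that, for logistic regression with normal covariates, the trace of the inverse subdata information matrix $\mathcal I^{-1}$ tends to zero with $n$ fixed. This cannot hold. At any $\theta\neq0$, including a pilot value, $\theta^{\mathrm T}\mathcal I\theta\le n\sup_\eta\eta^2w(\eta)<0.44n$, so that $\mathrm{tr}(\mathcal I^{-1})\ge\|\theta\|^2/(0.44n)$. The bound used there involves the smallest eigenvalue of the subdata correlation matrix, which need not stay away from zero.

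For common covariate distributions, $\varepsilon_K$ has a closed form. Write $\log_+=\max(\log,0)$.

**Proposition 4** *Let $\tau=(d/n)^{K-1}$, with $\tau=0$ if $K=\infty$, and let $\delta=d/N+\tau d/n$. Then*

$$
\varepsilon_K^2\asymp\min\Big\{1,\ \frac{d}{nR^2}+\frac{\delta}{R}+\delta^2\Big\}
$$

*in each of the following cases.*

*(a) All scales equal $\sigma$, and $R=\sigma$.*

*(b) The covariates are $N(0,\sigma^2I)$, and $R^2=\sigma^2[1+d^{-1}\log_+\{Nh(\sigma,\tau)/n\}]$.*

*(c) The covariates are standard multivariate $t_\nu$ with $\nu>1$, and $R=\max\{(N/n)^{1/(\nu+1)},(N\tau/n)^{1/\nu}\}$.*

*In (b) and (c) the statement holds with any prescribed probability less than one over the scales $\|x_i\|/\sqrt d$. The constants depend only on that probability and on $\nu$.*

In the next two examples $R\le N/n$, so the term $d/N$ can be dropped from $\delta$.

**Example 3** For standard normal covariates, Proposition 4 gives (1). One stage reduces the squared error by a factor of order at most $R$. Two stages reduce it by the best possible order $R^2$ exactly when $\log(N/n)\lesssim n^2/d$. In that range,

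$$
(\mathcal R_2^\theta)^2\asymp\frac1n+\frac{d^2}{n\{d+\log(N/n)\}} .
$$

No method improves on the order $d/n$ unless $\log(N/n)$ is much larger than $d$.

**Example 4** For $t_\nu$ covariates,

$$
\varepsilon_\infty^2\asymp\frac dn\Big(\frac nN\Big)^{2/(\nu+1)} .
$$

This gain does not deteriorate with $d$. The exponent is smaller than the value $2/\nu$ suggested by the largest norms, because a useful point must also lie near the boundary. The rate is attained in $K$ stages exactly when $N/n\lesssim(n/d)^{(K-1)(\nu+1)}$. For $\nu=3$, two stages attain it up to $N/n\asymp(n/d)^4$. With a uniform pilot they cannot attain it beyond $N/n\asymp(n/d)^2$.

Finally, we ask how many stages suffice whatever the scales are.

**Theorem 5** *Let Assumptions 1 and 2 hold, and fix an integer $K\ge1$.*

*(i) If at most $d(n/d)^K$ scales exceed $(n/d)^{K-1}$, then $\mathcal R_K\asymp\mathcal R_\infty\asymp\varepsilon_\infty$. In particular, this holds for all scales when $N/d\le(n/d)^K$.*

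*(ii) If $n/d\to\infty$ and $(N/d)(d/n)^K\to\infty$, there are scales for which $\mathcal R_K/\mathcal R_{K+1}\to\infty$.*

For $K=2$ the threshold is $n\asymp\sqrt{Nd}$.

**Remark 4** These results concern rates. The constants are not sharp, they depend on $K$, and we have not studied the tuning constants numerically. The sequential rate is determined whenever $\varepsilon_K\asymp\varepsilon_\infty$ for some fixed $K$, which includes every case where $N/d$ is polynomial in $n/d$. Outside that range we do not claim that Theorem 2(i) is attained.

## Appendix A Proofs

We use the following elementary properties.

- $h(s,t)$ is nonincreasing in $s$ and nondecreasing in $t$, and $sh(s,t)$ is nondecreasing in $s$.
- $g(s,r)$ is nondecreasing in $s$, and $g(s,r)/r$ is nondecreasing in $r$.
- For $b\ge1$, $h(s,bt)\le bh(s,t)$ and $g(bs,r)\le b^2g(s,r)$.

### A.1 Proof of the lower bound in Theorem 1

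Let $p=d-1$ and $\theta=(1,\vartheta^{\mathrm T})^{\mathrm T}$. Write $\bar x$ for the last $p$ coordinates of $x$, and $\mathsf I$ for mutual information. For a positive definite $\Gamma$, call a density on $\mathbb R^p$ *$\Gamma$-log-concave* if it is $\exp(-\vartheta^{\mathrm T}\Gamma^{-1}\vartheta/2)$ times a log-concave function. We need four known facts.

- **(F1)** A $\Gamma$-log-concave density has covariance at most $\Gamma$ (Brascamp and Lieb, 1976).
- **(F2)** Under such a density, $E\phi\log\phi-E\phi\log E\phi\le\frac12E(\nabla\phi^{\mathrm T}\Gamma\nabla\phi/\phi)$ for every bounded, positive, continuously differentiable $\phi$. This is the Bakry–Émery inequality; see Bobkov and Ledoux (2000).
- **(F3)** A linear functional of a log-concave vector, with standard deviation $\sigma>0$, has density at most $1/\sigma$ (Lovász and Vempala, 2007).
- **(F4)** A log-concave density on $\mathbb R^p$ with differential entropy $\mathcal H$ is at most $\exp(p-\mathcal H)$ (Bobkov and Madiman, 2011).

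As the prior, take $\vartheta\sim N(0,I/d)$ conditioned on $\|\vartheta\|^2\le3$, independently of the covariates. Then $\theta\in\Theta$ and the prior is $(I/d)$-log-concave. The conditioning event has probability at least $2/3$, so the prior density is at most $d^{p/2}$. The proof rests on three lemmas.

**Lemma A.1** *Fix $x$, let $\eta=x^{\mathrm T}\theta$, and let $y$ be Bernoulli with mean $F(\eta)$ given $\vartheta$.*

*(i) If $\vartheta$ is $\Gamma$-log-concave, then $\mathsf I(\vartheta;y)\le\frac12\bar x^{\mathrm T}\Gamma\bar x\,Ew(\eta)$.*

*(ii) Let $\vartheta$ be log-concave, and let $Z=\vartheta+\Gamma^{1/2}\zeta$, where $\zeta$ is standard normal and independent of $(\vartheta,y)$. If $a\ge(\bar x^{\mathrm T}\Gamma\bar x)^{1/2}$, then*

$$
\mathsf I(\vartheta;y\mid Z)\le C\min(1,a)^2\,E\exp\{-c|\eta|/\max(1,a)\}.
$$

*Proof* For (i), apply (F2) to $F(\eta)$ and to $1-F(\eta)$, and add. Given $Z$, the law of $\vartheta$ is $\Gamma$-log-concave, so (i) gives (ii) when $a\le1$.

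Let $a>1$ and $\eta'=\eta+\bar x^{\mathrm T}\Gamma^{1/2}\zeta$, which is a function of $Z$. The information is at most the conditional entropy of $y$ given $Z$. This is at most the expected logarithmic loss of the prediction $\{1+\exp(-\eta'/a)\}^{-1}$. Given $\vartheta$ with $\eta\ge0$, that loss is at most

$$
E\exp(-\eta'/a)+\{1-F(\eta)\}E(\log2+|\eta'|/a)\le2\exp(-\eta/a)+\{1-F(\eta)\}(2+\eta).
$$

The right side is at most $C\exp(-c\eta/a)$. The case $\eta<0$ is symmetric. □

**Lemma A.2** *Let $0<r\le t\le1$ and $0\le\tau\le t$. If $k=k(\tau)<N$, then $n\,g(s_{k+1}t,r/t)\le2\sum_{i\le k}g(s_i,r)$.*

*Proof* Checking the cases $st\le1$ and $st>1$ gives the identity $g(s,r)=g(st,r/t)h(s,t)$. By maximality of $k$,

$$
\sum_{i\le k}h(s_i,t)\ge\sum_{i\le k}h(s_i,\tau)>n-1\ge n/2.
$$

Sum the identity over $i\le k$ and use $s_i\ge s_{k+1}$. □

**Lemma A.3** *Suppose that the posterior of $\vartheta$ given $\mathcal F$ is log-concave with covariance at most $\varepsilon^2I/d$, and that $\mathsf I(\vartheta;\mathcal F)\le p\log(1/\varepsilon)+Cp$. Then every $\mathcal F$-measurable $\hat u$ satisfies $\mathbb P(\|\hat u-u\|>c\varepsilon)\ge9/16$.*

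*Proof* The prior entropy is at least $-p\log\sqrt d$. Hence the posterior entropy $\mathcal H$ has mean at least $p\log(\varepsilon/\sqrt d)-Cp$. The covariance bound gives $\mathcal H\le p\log(\varepsilon\sqrt{2\pi e/d})$ almost surely. By Markov's inequality, $\mathcal H\ge p\log(\varepsilon/\sqrt d)-C'p$ with probability at least $3/4$.

A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/p)^{p/2}$. On the event above, (F4) bounds its posterior mass by $(C\rho/\varepsilon)^p$. This is at most $1/4$ when $\rho$ is a small multiple of $\varepsilon$.

Finally, $\vartheta=\bar u/u_1$ with $u_1\ge1/2$, so $\|\vartheta-\vartheta'\|\le6\|u-u'\|$. The set $\{\vartheta:\|\hat u-u\|\le\rho/12\}$ therefore lies in a ball of radius $\rho$. □

*Proof of the lower bound* Fix a $K$-stage rule. Put

$$
\tau=(d/n)^{K-1},\quad k=k(\tau),\quad\varepsilon=\varepsilon(\tau),\quad\tau_j=\max\{\varepsilon,(d/n)^j\},\quad\lambda_j=\tau_j/\tau_{j-1}.
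$$

Then $\tau_0=1$ and $\tau_K=\varepsilon$. Let $\mathcal F_0$ be generated by the covariates and the randomization. With independent standard normal vectors $\zeta_j$, define recursively

$$
\Sigma_{j-1}=\mathrm{cov}(\vartheta\mid\mathcal F_{j-1}),\qquad Z_j=\vartheta+\lambda_j\Sigma_{j-1}^{1/2}\zeta_j,\qquad\mathcal F_j=\sigma(\mathcal F_{j-1},Z_j,y_{S_j}).
$$

Both $S_j$ and $\Sigma_{j-1}$ are $\mathcal F_{j-1}$-measurable. The posterior given $\mathcal F_j$ is therefore proportional to the prior times normal and Bernoulli likelihoods. It is $(\lambda_j^2\Sigma_{j-1})$-log-concave, so (F1) and induction give $\Sigma_j\le\tau_j^2I/d$. Since the normal law maximizes entropy for a given covariance,

$$
\mathsf I(\vartheta;Z_j\mid\mathcal F_{j-1})\le\tfrac p2\log(1+\lambda_j^{-2})\le p\log(\sqrt2/\lambda_j). \tag{A.1}
$$

We claim that

$$
\mathsf I(\vartheta;y_{S_j}\mid Z_j,\mathcal F_{j-1})\le Cd. \tag{A.2}
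$$

For $i\in S_j$, let $D_i$ be $\mathsf I(\vartheta;y_i\mid Z_j)$ computed under the conditional law given $\mathcal F_{j-1}$. The responses are conditionally independent given $\vartheta$, so the left side of (A.2) is at most $E\sum_{i\in S_j}D_i$. We bound $D_i$ in two ways.

First, let $\sigma_i$ be the posterior standard deviation of $\eta_i=x_i^{\mathrm T}\theta$ given $\mathcal F_{j-1}$. Then $\sigma_i\le\sqrt\Lambda s_i\tau_{j-1}$. If $\sigma_i=0$, then $D_i=0$. Otherwise, Lemma A.1(ii) with $a=\lambda_j\sigma_i$ and (F3) give

$$
D_i\le C\min(1,a)^2\min\{1,\max(1,a)/\sigma_i\}=Cg(\sigma_i,\lambda_j)\le C'g(s_i\tau_{j-1},\lambda_j). \tag{A.3}
$$

Second, apply Lemma A.1(ii) with the nonrandom value $a=\sqrt\Lambda s_i\tau_j$, drop the indicator of $i\in S_j$, and take expectations. Unconditionally, $x_i$ and $\theta$ are independent, so $\mathbb P(|\eta_i|\le b)\le\Lambda b/s_i$ for all $b>0$. This gives

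$$
E\{1(i\in S_j)D_i\}\le Cg(s_i,\tau_j). \tag{A.4}
$$

If $\tau_j>\varepsilon$, then $\lambda_j=d/n$. Now (A.3) gives $D_i\le Cd/n$, and (A.2) follows.

If $\tau_j=\varepsilon$, use (A.4) for $i\le k$ and (A.3) for the at most $n$ selected indices $i>k$. Since $\tau_{j-1}\ge\tau$, Lemma A.2 applies with $t=\tau_{j-1}$ and $r=\varepsilon$. Each of the two contributions is at most $C\sum_{i\le k}g(s_i,\varepsilon)\le Cd$. This proves (A.2).

Summing (A.1) and (A.2) over $j$ gives $\mathsf I(\vartheta;\mathcal F_K)\le p\log(1/\varepsilon)+Cp$. Lemma A.3 completes the proof, because $9/16>\alpha$. □

### A.2 Proof of the upper bound in Theorem 1

We first check the plan and then analyze one update.

**Lemma A.4** *For $1\le j\le J$, the numbers in (3) satisfy $k_j\le N$ and*

$$
\sum_{i\le k_j}h(s_i,t_{j-1})\le2n,\qquad\sum_{i\le k_j}g(s_i,t_j)\ge d .
$$

*Proof* For $j=J$ we have $t_{J-1}=t_*$ and $\varepsilon_K<1$, so both inequalities follow from the definitions.

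Let $j<J$. Then $t_*<1$, and $\sum_{i\le k(\tau)}h(s_i,t_*)=2n$ by continuity. Now $h(s,t_*)$ equals $h(s,\tau)$ if $s\le1/t_*$, and equals $t_*$ otherwise. Hence at least $n/t_*$ scales exceed $1/t_*$, and these include $s_1,\dots,s_{k_j}$. The two sums are therefore $k_jt_{j-1}\le n+1$ and $k_jt_j\ge nt_*^{1/(K-1)}\ge d$. □

**Lemma A.5** *There are constants $H,M,\kappa,\mu$, depending only on $F$ and $\Lambda$, with the following property. Fix a block $B$, numbers $0<r\le\bar r\le1$, and vectors $v,\tilde v$ of norm zero or one such that*

$$
r/2\le\|\Pi u\|\le2r,\qquad\|\Pi\tilde v\|\le3\bar r .
$$

*Suppose that $y_i$ is observed exactly when $|\tilde v^{\mathrm T}\xi_i|\le Hh(s_i,\bar r)$. Let $z=\Pi u/\|\Pi u\|$ and $G=\sum_{i\in B}g(s_i,r)$. Then the sum $T$ in Algorithm 1 satisfies*

$$
\mathbb P(z^{\mathrm T}T>2\mu\|T\|)\ge1-Cd/G .
$$

*Proof* Take $\kappa\le1/\Lambda$. Let $E'$ and $\mathrm{var}'$ be conditional on the active set and on the values $a_i=v^{\mathrm T}\xi_i$ of its members. Under this conditioning the pairs are fixed and the active observations are independent.

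*Moments of active points.* Suppose $|a_i|\le\kappa h(s_i,r)$. Both $|a_i|$ and $\bar r$ are at most $h(s_i,\bar r)$, and $|\tilde v^{\mathrm T}\xi_i|\le|a_i|+|(\Pi\tilde v)^{\mathrm T}\xi_i|$. Given $a_i$, the response is therefore unobserved with probability at most $q=\Lambda\{3/(H-1)\}^4$. Choose $H$ so that $(24\Lambda q)^{1/2}\le1/(2\Lambda)$. Then $q\le1/2$, and for every unit $z'\perp v$,

$$
E'(z'^{\mathrm T}\xi_i)^4\le2\Lambda,\qquad\mathrm{var}'(z'^{\mathrm T}\xi_i)\ge1/(2\Lambda). \tag{A.5}
$$

The first bound is immediate. For the second, let $m=E'z'^{\mathrm T}\xi_i$, so that $m^4\le2\Lambda$. By the Cauchy–Schwarz inequality,

$$
1/\Lambda\le E\{(z'^{\mathrm T}\xi_i-m)^2\mid a_i\}\le\mathrm{var}'(z'^{\mathrm T}\xi_i)+(24\Lambda q)^{1/2}.
$$

Write $b_i=z^{\mathrm T}\xi_i$ and $\lambda=\|\Pi u\|/r\in[1/2,2]$. Then

$$
\eta_i=x_i^{\mathrm T}\theta=\beta\{(u^{\mathrm T}v)v^{\mathrm T}x_i+\lambda rs_ib_i\},\qquad|v^{\mathrm T}x_i|\le\kappa\max(1,rs_i). \tag{A.6}
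$$

*Single terms.* By (A.5) and Hölder's inequality, $E'|b_i|\ge(2\Lambda)^{-2}=:8b_0$. Take $\kappa\le b_0/4$, and choose $M$ with $F(Mb_0/4)\ge3/4$ and $F(-Mb_0/4)\le1/4$.

Let $rs_i>M$. If $|b_i|\ge b_0$, then (A.6) shows that $\eta_i$ has the sign of $b_i$ and that $|\eta_i|\ge Mb_0/4$. Thus $\{F(\eta_i)-1/2\}b_i\ge|b_i|/4-b_0$ for every value of $b_i$. The mean of the term therefore has $z$-component at least $b_0$. By (A.5) this mean has norm at most $C$. The term itself has squared norm at most $\Lambda d$.

*Pair terms.* Let $\Delta=r(s_ib_i-s_{i'}b_{i'})$ and $\eta^*=\eta_i-\beta\lambda\Delta$. The two points share a cell, so $|\eta^*-\eta_{i'}|\le2\kappa\omega$. By (A.5) and independence, $E'\Delta^2\ge\omega^2/(8\Lambda)$ and $E'\Delta^4\le32\Lambda\omega^4$. Hence, for some $M_1$ depending only on $\Lambda$,

$$
E'\{\Delta^2\,1(|b_i|\le M_1,|b_{i'}|\le M_1)\}\ge\omega^2/(16\Lambda).
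$$

On this event $|\eta_i|$ and $|\eta^*|$ are at most $2M(1+2M_1)$, and $f$ is bounded below on that range. Moreover, $\{F(\eta_i)-F(\eta^*)\}\Delta$ is always nonnegative. Since $F$ is Lipschitz, the mean of the term has $z$-component

$$
E'[\{F(\eta_i)-F(\eta_{i'})\}\Delta]\ge c\omega^2-C\kappa\omega^2,
$$

where $c$ and $C$ do not depend on $\kappa$. Fix $\kappa$ so that the right side is at least $c\omega^2/2$.

Also $|F(\eta_i)-F(\eta_{i'})|\le C(\omega+|\Delta|)$. By (A.5) and the Cauchy–Schwarz inequality, the mean of the term has norm at most $C\omega^2$. The term itself has squared norm at most $4\Lambda d\omega^2$.

*Summation.* Let $W$ be the number of single terms plus the sum of $\omega^2$ over all pairs. We have shown that

$$
z^{\mathrm T}E'T\ge c_1W,\qquad\|E'T\|\le C_1W,\qquad E'\|T-E'T\|^2\le CdW .
$$

With conditional probability at least $1-Cd/W$, we have $\|T-E'T\|\le c_1W/2$, and then $z^{\mathrm T}T/\|T\|\ge c_1/(2C_1+c_1)$. Take $2\mu$ smaller than this ratio.

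It remains to bound $W$ from below. Let $U$ be the sum of $\min(1,rs_i)^2$ over the active points. It is a sum of independent variables in $[0,1]$, with mean at least $\kappa G/(2\Lambda)$. By Chebyshev's inequality, $U\ge\kappa G/(4\Lambda)$ with probability at least $1-C/G$.

By (A.6), level $l$ has at most $2^{l+1}+1$ cells. The unpaired points of step 3 thus contribute at most $\sum_{l\ge0}M^24^{-l}(2^{l+1}+1)\le6M^2$ to $U$, so that $U\le2W+6M^2$. This gives $W\ge cG$ once $G$ exceeds a constant. For smaller $G$ the lemma is trivial. □

*Proof of the upper bound* We analyze Algorithm 2 without the stopping clause, and show that the clause is unlikely to apply. Within a stage the numbers $\rho_\ell\ge1$ form a geometric sequence, apart from step 0. Therefore

$$
\sum_\ell\rho_\ell^{-1/2}\le C,\qquad\sum_\ell\pi_\ell\le CA^{-1/2}. \tag{A.7}
$$

In this proof $C$ does not depend on $A$. In particular, the tags are well defined for large $A$. Given the tags, the vectors $v$ and $\tilde v$ used at step $\ell$ are independent of the data in $B_\ell$.

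*Budget.* In stage $j$ we have $\bar r\le A^{j-1}t_{j-1}$. A point of $B_\ell$ is requested with probability at most $\Lambda Hh(s_i,\bar r)$. This also holds when $\tilde v=0$, because then $\bar r=1$. By Lemma A.4, the expected number of requests from $B_\ell$ is at most

$$
2n\Lambda HA^{j-1}\pi_\ell=2n\Lambda H(A\rho_\ell)^{-1/2}.
$$

By (A.7) and Markov's inequality, the total exceeds $n/2$ with probability at most $CA^{-1/2}$.

*Information in the blocks.* Let $G_\ell=\sum_{i\in B_\ell}g(s_i,r_\ell)$. By Lemma A.4,

$$
EG_\ell\ge\pi_\ell(r_\ell/t_j)d=(A\rho_\ell)^{1/2}d.
$$

The variance of $G_\ell$ is at most its mean. With probability at least $1-CA^{-1/2}$, we therefore have $G_\ell\ge(A\rho_\ell)^{1/2}d/2$ for every $\ell$. Condition on such tags.

*Contraction.* We show by induction that $\|v-u\|\le\sqrt2r_\ell$ before each step $\ell\ge1$, provided that the event in Lemma A.5 occurs whenever the lemma is invoked.

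At step 0 we have $v=\tilde v=0$ and $z=u$. The lemma gives $u^{\mathrm T}T>0$, so the new vector is within $\sqrt2=\sqrt2r_1$ of $u$.

Now let $\ell\ge1$ and $r=r_\ell$. The induction hypothesis gives $u^{\mathrm T}v\ge0$, and hence $\|v-u\|/\sqrt2\le\|\Pi u\|\le\|v-u\|$. Also, either $\tilde v=0$ or $\|\Pi\tilde v\|\le\|\tilde v-v\|\le3\bar r$. Put $v'=v+\mu rT/\|T\|$. If $\|\Pi u\|\ge r/2$, the lemma applies. Since $T\perp v$, it gives

$$
\|v'-u\|^2\le2r^2-2\mu r\cdot(r/2)\cdot2\mu+\mu^2r^2=2\gamma^2r^2 .
$$

If $\|\Pi u\|<r/2$, then $\|v'-u\|\le(2^{-1/2}+\mu)r\le\sqrt2\gamma r$, because $\mu\le1/2$. In both cases $\|v'\|\ge1$. Normalization is thus a projection onto the unit ball and does not increase the distance to $u$. This completes the induction.

The failure probabilities add up to at most $\sum_\ell Cd/G_\ell\le CA^{-1/2}$. Choose $A$ so that all exceptional events together have probability at most $\alpha$. Outside them, $\|\hat u-u\|\le\sqrt2\gamma^L\le\sqrt2A^K\varepsilon_K$. □

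### A.3 Proof of Theorem 2

*Proof* We use the prior of Section A.1.

(i) Let $\varepsilon=\varepsilon_\infty$ and $k=k(0)$. Before the rule starts, reveal $Z=\vartheta+\varepsilon\zeta/\sqrt d$ and $y_1,\dots,y_k$. As in (A.1) and (A.4), these carry information at most $p\log(\sqrt2/\varepsilon)+Cd$.

Every later posterior is $(\varepsilon^2I/d)$-log-concave. By Lemma A.1(i) and the trivial bound $\log2$, each new response adds at most

$$
C\min(1,s_{k+1}\varepsilon)^2=Cg(s_{k+1}\varepsilon,1).
$$

By Lemma A.2 with $t=r=\varepsilon$ and $\tau=0$, the new responses add at most $Cd$ in total. Lemma A.3 gives $\mathcal R_\infty\ge c\varepsilon$.

Next, given $\mathcal F_0$, the rule has at most $2^n$ possible outputs. By the bound on the prior density and the geometric facts in the proof of Lemma A.3, $\mathbb P(\|\hat u-u\|\le r)\le2^n(Cr)^p$. This is below $1/2$ for $r=c2^{-n/p}$.

(ii) Repeat the proof in Section A.1 with

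$$
\tau=(d/n)^{1/2},\qquad\varepsilon=\varepsilon(\tau),\qquad\tau_0=1,\qquad\tau_1=\max(\varepsilon,\tau),\qquad\tau_2=\varepsilon.
$$

Only (A.2) for $j=1$ and $\tau_1>\varepsilon$ needs a new argument. Since $S_1$ is independent of the covariates and of $\vartheta$, the bound (A.4) gains the factor $\mathbb P(i\in S_1)\le n/N$. The sum over all $i$ is then at most $C(n/N)\sum_is_i\tau^2\le Cd$. □

### A.4 Proof of Theorem 3

*Proof* Compare $\theta=u$ with $\theta=(1+\delta)u$, where $0<\delta\le1$. At a point with $x^{\mathrm T}u=\eta$, the Euclidean distance between the square roots of the two probability vectors is at most

$$
\tfrac12\int_1^{1+\delta}|\eta|\,w(b\eta)^{1/2}\,db\le C\delta .
$$

This bound is uniform in $x$. By conditioning on one response at a time, the Hellinger affinity between the two laws of everything a sequential rule observes is at least $(1-C\delta^2)^n$. For $\delta=cn^{-1/2}$, their total variation distance is below $1-2\alpha$. This proves the first claim. Since $\|\hat\theta/\|\hat\theta\|-u\|\le2\|\hat\theta-\theta\|$, Theorem 1 now gives the lower bound on $\mathcal R_K^\theta$.

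For the upper bound we may assume that $n$ exceeds a constant. Run Algorithm 2 with error probability $\alpha/2$. Fix a set of $\min(\lceil n/\Lambda\rceil,\lfloor n/2\rfloor)$ points with scales in $[1/\Lambda,\Lambda]$, and let $V$ consist of its untagged members. By (A.7), $|V|\ge cn$ with probability at least $1-\alpha/4$ when $A$ is large. Request these responses in the first stage. Given the tags, the data in $V$ are independent of $\hat u$. Put $m_i=\hat u^{\mathrm T}x_i$ and

$$
\Psi(b)=|V|^{-1}\sum_{i\in V}\mathrm{sign}(m_i)\{y_i-F(bm_i)\}.
$$

Since $F$ is Lipschitz, $E\{\Psi(\beta)^2\mid\hat u,V\}\le C/n+C\|\hat u-u\|^2$.

By Assumption 2(b) and the Paley–Zygmund and Markov inequalities, each $|m_i|$ lies in a fixed compact subinterval of $(0,\infty)$ with probability at least $c$. Hence, with probability at least $1-C/n$,

$$
-\Psi'(b)=|V|^{-1}\sum_{i\in V}|m_i|f(bm_i)\ge c\qquad\text{for all } b\in[1,2].
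$$

A minimizer $\hat\beta$ of $|\Psi|$ on $[1,2]$ then satisfies $c|\hat\beta-\beta|\le2|\Psi(\beta)|$. By Markov's inequality, $\hat\theta=\hat\beta\hat u$ has the required accuracy. □

### A.5 Proof of Proposition 4

*Proof* For $x\ge1$, let $Q(x)$ be $\sigma$, $\sigma(1+d^{-1}\log x)^{1/2}$ and $x^{1/\nu}$ in cases (a), (b) and (c), respectively. In (b) and (c), the square of an unordered scale is distributed as $\sigma^2\chi_d^2/d$ and $(\chi_d^2/d)/(\chi_\nu^2/\nu)$. Standard chi-squared tail bounds show that the upper $q$-quantile of the scale is of order $Q(1/q)$, uniformly in $d$ and in $q$ bounded away from one.

With any prescribed probability less than one, uniform order statistics satisfy $ci/N\le U_{(i)}\le Ci/N$ for all $i$, and $U_{(\lceil N/2\rceil)}\le1-c$ (Shorack and Wellner, 1986, Chapter 10). On this event,

$$
s_i\le CQ(N/i)\quad(i\le N),\qquad s_i\ge cQ(N/i)\quad(i\le\lceil N/2\rceil). \tag{A.8}
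$$

Let $k=\min\{N,n/h(R,\tau)\}$. Then $Q(N/k)\asymp R$. This is trivial in (a), and in (c) we have $N/k=R^\nu$. In (b), put $L_0=\log_+\{Nh(\sigma,\tau)/n\}$. Since $(\sigma/R)h(\sigma,\tau)\le h(R,\tau)\le h(\sigma,\tau)$,

$$
L_0\ge\log(N/k)\ge L_0-\tfrac12\log(1+L_0/d)\ge L_0/2 .
$$

We claim that, uniformly in $r$,

$$
\sum_{i\le k(\tau)}g(s_i,r)\asymp k\,g(R,r). \tag{A.9}
$$

For $i\le\lceil k/2\rceil$, (A.8) gives $s_i\ge cR$, and so $h(s_i,\tau)\le Cn/k$. Hence $k(\tau)\ge ck$, which proves the lower bound in (A.9).

For the upper bound, first take $i\le k$. In (a) and (b), $s_i\le CR(k/i)^{1/4}$, so $g(s_i,r)\le C(k/i)^{1/2}g(R,r)$. In (c), $R\ge1$ implies $g(bR,r)\le bg(R,r)$ for $b\ge1$, so $g(s_i,r)\le C(k/i)^{1/\nu}g(R,r)$. These bounds sum to at most $Ckg(R,r)$. An index with $k<i\le k(\tau)$ has $s_i\le CR$ and $h(s_i,\tau)\ge cn/k$. There are at most $Ck$ such indices, and (A.9) follows.

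Since $g(s,r)/r$ is nondecreasing in $r$, (A.9) gives

$$
\varepsilon_K^2\asymp\min\Big\{1,\frac d{kR^2}+\frac d{kR}+\frac{d^2}{k^2}\Big\},\qquad\frac dk\asymp\delta+\frac dn\min(1,1/R).
$$

The proposition follows by treating $R\le1$ and $R>1$ separately, using $\delta\le2d/n$. □

### A.6 Proof of Theorem 5

*Proof* (i) Let $\tau=(d/n)^{K-1}$. At most $n/\tau$ scales exceed $1/\tau$, so $\sum_{i\le k(0)}h(s_i,\tau)\le2n$. The summands are nondecreasing in $i$, so $k(\tau)\ge\lfloor k(0)/2\rfloor\ge k(0)/3$. Since $g(s_i,r)$ is nonincreasing in $i$, for $r\le1/3$ we have

$$
\sum_{i\le k(\tau)}g(s_i,3r)\ge3\sum_{i\le k(\tau)}g(s_i,r)\ge\sum_{i\le k(0)}g(s_i,r).
$$

Thus $\varepsilon_K\le3\varepsilon_\infty$. Theorems 1 and 2 give $c\varepsilon_\infty\le\mathcal R_\infty\le\mathcal R_K\le C\varepsilon_\infty$. The same argument works, with other constants, if the hypothesis holds only up to a constant factor.

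(ii) Let every scale equal $N$. Proposition 4(a) gives $\varepsilon_K\asymp d/N+(d/n)^K$ for each $K$. Hence $\varepsilon_K/\varepsilon_{K+1}\to\infty$, and Theorem 1 applies. □
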